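\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SSS}{\mathscr{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uq}{\underline{q}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\TAP}{TAP}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theirthm}{Theorem}
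\renewcommand{\thetheirthm}{\Alph{theirthm}}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[Exponential temperature chaos in spherical spin glasses]{An exact criterion for exponential temperature chaos in mixed multi-species spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A spin glass is chaotic in temperature if two configurations sampled at different temperatures, with the same disorder, have an asymptotically deterministic overlap. For spherical models this is known to hold for some mixtures and to fail for others.

We determine, at any two positive temperatures, exactly which values of this cross-overlap are not exponentially unlikely. The result applies to spherical models with finitely many species whose covariance function is entire and contains every monomial of two distinct degrees $p,p'\geq2$. For one species, the latter condition says only that the interaction is not pure. No convexity or parity is assumed, and an external field is allowed. At each temperature the Crisanti--Sommers minimizer has a \emph{contact set}, which contains its support. If the two contact sets meet, then the values in question are their common points, together with the negatives of these points when the model is even. If they are disjoint, there is a single explicit value. So chaos holds with an exponential bound if and only if the contact sets share at most one point, and it holds for one species only if it holds for all. When more points are shared, we do not decide whether chaos occurs at a subexponential rate.
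\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and background}

One of the characteristic predictions about spin glasses is that a change of temperature can completely rearrange the equilibrium states \cite{fisher-huse,bray-moore}. In a mean-field model, one tests this by sampling a configuration at each of two temperatures and computing their overlap, called the \emph{cross-overlap}. \emph{Temperature chaos} means that it concentrates at one value, which is zero in the absence of an external field. For generic even mixtures with Ising spins, chaos was proved by Panchenko \cite{panchenko16}, building on \cite{chen-panchenko13}.

For spherical spins the answer depends on the model. Subag \cite{subag17} proved that pure $p$-spin models are not chaotic at low temperature. Ben Arous, Subag and Zeitouni \cite{bsz} proved that mixtures close enough to a pure model are chaotic at low enough temperature. Chen and Panchenko \cite{chen-panchenko17} proved chaos, without a rate, for generic even mixtures whose two Parisi measures, weighted by the inverse temperatures, separate at the origin. That condition fails for the standard models with full replica symmetry breaking, where Rizzo \cite{rizzo} had predicted correlations between temperatures. Subag \cite{subag24} then showed that if an overlap lies in the support of both Parisi measures, it can be realized as a cross-overlap at no cost in free energy. To our knowledge, no converse of this last result has been proved for general mixtures, and all of these works concern a single species.

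The natural approach is to bound the free energy of two copies with a constrained overlap. For even mixtures there is even an exact formula for it \cite{ko}. The difficulty, pointed out by Panchenko and Talagrand \cite{panchenko-talagrand}, is that at different temperatures there is no evident trial order parameter to put into such a formula.

The first goal of this paper is to find all the cross-overlaps that cost no free energy. The answer is read from the two Crisanti--Sommers (C--S) problems separately. Each problem has a contact set, on which its optimality condition holds with equality. Up to sign and one deterministic value, a cross-overlap costs nothing exactly when it lies in both contact sets.

The second goal concerns models with several species. Bates and Sohn \cite{bates-sohn-cs} extended the C--S formula to this setting, and they used the identities satisfied by its minimizers to show that suitably interacting species break replica symmetry simultaneously. The formula has since been proved without convexity \cite{chen-mourrat,cim}. We show that exponential chaos is also simultaneous, and that having several species can change the outcome. With one species, a small quartic perturbation of the quadratic model has a whole interval of cost-free cross-overlaps at low temperature. With two species of unequal interaction strength, it is exponentially chaotic.

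We never compute the free energy of the two copies. Instead we assume that a constraint costs nothing, so that the constrained system inherits every property that holds with exponentially high probability at either temperature. Around any point, the Taylor terms of a given order coming from two different monomials of the Hamiltonian are independent copies of one process, and a sample at one temperature must extract energy from them in a prescribed ratio. A second copy whose overlap with the first is still varying disturbs that ratio, unless the two copies have the same ancestor. The tools we borrow are Subag's uniform concentration on bands \cite{subag24,subag-tap} and Panchenko's synchronization of vector overlaps \cite{panchenko-potts,panchenko-vector}. The idea of deducing chaos from the concentration of individual $p$-spin energies goes back to \cite{chen-panchenko13}. Applying it to Taylor terms in a constrained system is what removes genericity and gives exponential bounds.

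The paper has the following plan.
\begin{itemize}
\item Sections \ref{setting_sec} and \ref{cs_sec} define the model and recall the C--S formula.
\item Section \ref{main_sec} defines contact sets and states the main result, Theorem \ref{main_thm}.
\item Section \ref{chaos_sec} deduces the criterion for chaos (Corollary \ref{chaos_cor}) and works out three examples.
\item Section \ref{identities_sec} states the identities forced by a cost-free constraint (Theorem \ref{identities_thm}). The exclusion half of the main result is deduced from them at once.
\item The remaining proofs come in four parts. Section \ref{contact_sec} studies the C--S functional, and Section \ref{one_temp_sec} proves exponential estimates at one temperature. Section \ref{identities_proof} proves the identities, and Section \ref{converse_sec} proves the other half of the main result.
\end{itemize}

\subsection{The setting: mixed spherical models with several species}\label{setting_sec}
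Fix a finite set $\SSS$ of species. Write $N=\sum_{s\in\SSS}N^s$, and split each $x\in\R^N$ into blocks $x(s)\in\R^{N^s}$. We assume
\begin{equation}\tag{H1}\label{H1}
N^s/N\to\lambda^s\in(0,1]\quad\text{for each $s\in\SSS$.}
\end{equation}
The overlap $R(x,y)\in\R^\SSS$ has coordinates $R^s(x,y)=\langle x(s),y(s)\rangle/N^s$. For $a\in[0,1]^\SSS$ let $\T_N(a)=\{x:R(x,x)=a\}$, and put $\T_N=\T_N(\one)$. Products of spheres always carry the uniform probability measure.

Products, quotients, square roots, and the operations $\vee$, $\wedge$, $(\cdot)_+$ act on $\R^\SSS$ coordinatewise. The relation $u<v$ means strict inequality in every coordinate. For a multi-index $\alpha$ we write $q^\alpha=\prod_s(q^s)^{\alpha_s}$ and $|\alpha|=\sum_s\alpha_s$, and $e_s$ is the $s$th unit multi-index. The covariance function is
\begin{equation}\tag{H2}\label{H2}
\xi(q)=\sum_{|\alpha|\geq1}c_\alpha q^\alpha,\qquad c_\alpha\geq0,\qquad\text{convergent for every $q\in\R^\SSS$.}
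\end{equation}
We set $\xi^s=(\lambda^s)^{-1}\partial_s\xi$, and call $\xi$ \emph{even} if $c_\alpha=0$ whenever $|\alpha|$ is odd. Our one structural assumption is that
\begin{equation}\tag{H3}\label{H3}
\text{there are integers $2\leq p<p'$ such that $c_\alpha>0$ whenever $|\alpha|\in\{p,p'\}$.}
\end{equation}
All three hypotheses are in force unless stated otherwise.

The Hamiltonian is $H_N=\sum_\alpha H_\alpha$, where the $H_\alpha$ are independent centered Gaussian polynomials with $\E[H_\alpha(x)H_\alpha(y)]=Nc_\alpha R(x,y)^\alpha$. For $\beta\in(0,\infty)$, the Gibbs measure $G_\beta$ is the probability measure on $\T_N$ with density proportional to $e^{\beta H_N}$.

\begin{remark}
The terms with $|\alpha|=1$ form a Gaussian external field. A deterministic field $\sum_sh_s\langle\sigma(s),\one\rangle$ corresponds to $c_{e_s}=\lambda^sh_s^2$. Indeed, after a rotation of each block, the two Hamiltonians differ by $o(N)$ in expected supremum norm. So Theorem \ref{main_thm} holds for deterministic fields as well.
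\end{remark}

\subsection{The Crisanti--Sommers formula}\label{cs_sec}
We need the formula for general radii $a\in[0,1]^\SSS$. Let $\MM(a)$ be the set of probability measures with compact support in $\prod_s[0,a^s)$, where a factor with $a^s=0$ is read as $\{0\}$. Such a measure is \emph{monotone} if its support is totally ordered. Given $\psi$ as in \eqref{H2} and $\nu\in\MM(a)$, put $\Delta^s_\nu(w)=\int(a^s-w\vee v^s)\,\nu(\dd v)$ and
\[
B_{\psi,a}(\nu)=\sum_{s\in\SSS}\frac{\lambda^s}{2}\int_0^{a^s}\Big(\frac1{\Delta_\nu^s(w)}-\frac1{a^s-w}\Big)\dd w+\frac12\int\big(\psi(a)-\psi(v)\big)\,\nu(\dd v).
\]
For $a=\one$ and $\nu=\zeta\circ\Phi^{-1}$, this is the functional $B(\zeta,\Phi)$ of \cite{bates-sohn-cs}.

\begin{theirthm}[{\cite[Thm.~1.1]{chen-mourrat} and \cite[Thm.~2.3, Cor.~2.9]{cim}}]\label{cs_thm}
Assume \eqref{H1}, let $\psi$ satisfy \eqref{H2}, and let $H$ be a centered Gaussian field with covariance $N\psi(R)$. Then
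\[
\lim_{N\to\infty}\frac1N\E\log\int_{\T_N(a)}e^{H(\sigma)}\,\dd\sigma=F(\psi,a)\coloneqq\min\big\{B_{\psi,a}(\nu):\nu\in\MM(a)\text{ is monotone}\big\},
\]
and the monotone minimizer is unique.
\end{theirthm}

The cited papers take $a=\one$, and the general case follows by rescaling. For one species the formula is due to \cite{crisanti-sommers,talagrand,chen13}, and for convex $\psi$ to \cite{bates-sohn-parisi,bates-sohn-cs}. We write $F_\beta=F(\beta^2\xi,\one)$, and denote the corresponding minimizer by $\mu_\beta$.

\section{Main results}

\subsection{Contact sets and the cross-overlap}\label{main_sec}
For $w\in[0,1)$ and $q\in[0,1)^\SSS$, define
\[
D^s_\beta=\beta\Delta^s_{\mu_\beta},\qquad
\eta^s_\beta(w)=\int_0^w\frac{w-w'}{D^s_\beta(w')^2}\,\dd w',\qquad
W_\beta(q)=\sum_{s\in\SSS}\lambda^s\eta^s_\beta(q^s)-\xi(q).
\]
Each $D^s_\beta$ is concave and non-increasing. Its initial value $\chi^s_\beta=D^s_\beta(0)$ is the \emph{susceptibility} of species $s$. Let $\uq_\beta$ be the least point of $\Supp(\mu_\beta)$, so that $D^s_\beta=\chi^s_\beta$ on $[0,\uq^s_\beta]$.

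\begin{defn}
The \emph{contact set} $\CC_\beta$ is the set of global minimizers of $W_\beta$ on $[0,1)^\SSS$.
\end{defn}

For one species, this set appears in Talagrand's optimality criterion \cite{talagrand}; see also \cite{jagannath-tobasco,huang-sellke-constructive}. In the next lemma, \eqref{first_order} and part (c) extend the minimizer identity and the simultaneity theorem of \cite{bates-sohn-cs} from the support to the contact set. Both lemmas below are proved in Section \ref{contact_sec}.

\begin{lemma}\label{contact_lemma}
The following hold, and \textup{(a)} and \textup{(b)} do not require \eqref{H3}.
\begin{enumerate}
\item $\CC_\beta$ is compact and contains $\Supp(\mu_\beta)$.
\item For every $q\in\CC_\beta$, $s\in\SSS$ and $y\in[0,\infty)^\SSS$,
\begin{gather}
\xi^s(q)=(\eta_\beta^s)'(q^s)=\int_0^{q^s}\frac{\dd w}{D^s_\beta(w)^2},\label{first_order}\\
\langle y,\nabla^2\xi(q)y\rangle\leq\sum_{s'\in\SSS}\lambda^{s'}\big(y^{s'}/D_\beta^{s'}(q^{s'})\big)^2.\label{second_order}
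\end{gather}
\item Distinct points $q,q'$ of $\CC_\beta\cup\{0\}$ satisfy $q<q'$ or $q'<q$.
\item $\uq_\beta=0$ if and only if $\nabla\xi(0)=0$.
\end{enumerate}
\end{lemma}

Now fix $\beta_1,\beta_2\in(0,\infty)$, and abbreviate the subscript $\beta_a$ to $a$ for $a\in\{1,2\}$.

\begin{lemma}\label{two_temp_lemma}
\leavevmode
\begin{enumerate}
\item There is exactly one solution $r=r_0$ of the system
\begin{equation}\label{fixed_point}
r^s=\chi_1^s\chi_2^s\,\xi^s(r),\qquad|r^s|\leq(\uq_1^s\,\uq_2^s)^{1/2},\qquad s\in\SSS.
\end{equation}
\item If $q\in\CC_1\cap\CC_2$ and $q\neq0$, then $D_1^s=D_2^s$ on $[0,q^s]$ for every $s$.
\item If $\CC_1\cap\CC_2$ is nonempty, then its least element is $r_0$.
\end{enumerate}
\end{lemma}

Without an external field we have $r_0=0$. In general, define
\[
\ZZ=\begin{cases}
\{r_0\}&\text{if $\CC_1\cap\CC_2=\varnothing$},\\
\CC_1\cap\CC_2&\text{if $\CC_1\cap\CC_2\neq\varnothing$ and $\xi$ is not even},\\
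\{\pm q:q\in\CC_1\cap\CC_2\}&\text{if $\xi$ is even}.
\end{cases}
\]
In the following statement, $R$ denotes the cross-overlap $R(\sigma_1,\sigma_2)$.

\begin{thm}\label{main_thm}
Assume \eqref{H1}, \eqref{H2} and \eqref{H3}. Let $\beta_1,\beta_2\in(0,\infty)$, and let $U\subset\R^\SSS$ be open.
\begin{enumerate}
\item If $\ZZ\subset U$, then there is $c>0$ such that for all large $N$,
\[
\E\big[G_1\otimes G_2(R\notin U)\big]\leq e^{-cN}.
\]
\item If $\ZZ\cap U\neq\varnothing$, then
\[
\lim_{N\to\infty}\frac1N\E\log G_1\otimes G_2(R\in U)=0.
\]
\end{enumerate}
\end{thm}

Part (a) is the main contribution. Part (b) extends the single-species result of \cite{subag24}, and its proof follows the same strategy. Some hypothesis like \eqref{H3} is needed: in a pure model at low temperatures, the cross-overlap charges the geometric mean of the two nonzero overlaps \cite{subag17}. The case $\beta_1=\beta_2$ is allowed in Theorem \ref{main_thm}. It says that the ordinary overlap of the unperturbed model is, up to sign, exponentially confined to $\CC_\beta$.

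\subsection{Simultaneous chaos}\label{chaos_sec}

\begin{defn}
Species $s$ is \emph{exponentially chaotic} at $(\beta_1,\beta_2)$ if there is $x\in\R$ with the following property. For each $\eps>0$ there is $c>0$ such that $\E[G_1\otimes G_2(|R^s-x|>\eps)]\leq e^{-cN}$ for all large $N$.
\end{defn}

\begin{cor}\label{chaos_cor}
Under \eqref{H1}--\eqref{H3}, the following are equivalent: some species is exponentially chaotic; every species is exponentially chaotic; $\CC_1\cap\CC_2$ has at most one point. These conditions hold in each of the following cases:
\begin{enumerate}
\item $\chi_1^s\neq\chi_2^s$ for some $s$;
\item the measures $\beta_1\mu_1$ and $\beta_2\mu_2$ differ on every neighborhood of $r_0$;
\item $\beta_1\neq\beta_2$, and each of $\CC_1,\CC_2$ has at most two points.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma \ref{contact_lemma}(c), each coordinate is injective on $\ZZ$. So the equivalence follows from Theorem \ref{main_thm} and Jensen's inequality. If the conditions fail, then there is a common contact point $q>r_0$, and $D^s_1=D^s_2$ on $[0,q^s]$. This gives $\chi_1=\chi_2$. It also shows that $\CC_1$ and $\CC_2$ agree below $q$, and that $\beta_1\mu_1$ and $\beta_2\mu_2$ have the same $s$th marginal on $[0,q^s)$. Hence these measures agree on $\{v<q\}$. Finally, if both contact sets have two points, then $q$ is the larger point of each, and $\beta_1(1-q^s)=D_1^s(q^s)=D_2^s(q^s)=\beta_2(1-q^s)$.
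\end{proof}

The first example shows that one-step symmetry breaking leads to chaos in a whole class of mixtures, with no perturbative assumption.

\begin{eg}
Let $|\SSS|=1$, and suppose $(\xi'')^{-1/2}$ is strictly convex on $(0,1)$. This holds for $\xi(q)=h^2q+aq^p+bq^{p+1}$ with any $h$, any $a,b>0$ and any $p\geq2$. The zeros of $W_\beta''$ are those of the strictly convex function $(\xi'')^{-1/2}-D_\beta$, so there are at most two. Three contact points would produce at least four, by Rolle's theorem. Hence the model is exponentially chaotic at every pair of distinct temperatures.
\end{eg}

\begin{eg}\label{frsb_eg}
Let $|\SSS|=1$ and $\xi(q)=q^2+\eps q^4$ with $0<\eps\leq1/12$. Then $(\xi'')^{-1/2}$ is concave on $[0,1]$. For $\beta>1/\sqrt2$, it crosses $\beta(1-w)$ at a single point $q_\beta$. The minimum of these two functions is concave and non-increasing, so it equals $\beta\Delta_\nu$ for a probability measure $\nu$ on $[0,q_\beta]$. The resulting function $W$ vanishes on $[0,q_\beta]$ and is positive beyond. By Lemma \ref{optimality_lemma} below, $\nu=\mu_\beta$ and $\CC_\beta=[0,q_\beta]$. Therefore $\ZZ=[-q_{\beta_1},q_{\beta_1}]$ whenever $1/\sqrt2<\beta_1\leq\beta_2$.
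\end{eg}

This absence of exponential chaos does not survive when the species are unbalanced.

\begin{eg}
Let $\xi_0$ be a quadratic form with all coefficients positive, and suppose the numbers $\xi_0^s(\one)$ are not all equal. Fix $\beta_1<\beta_2$. We claim that $\xi=\xi_0+\eps(\sum_s\lambda^sq^s)^4$ is exponentially chaotic for all small $\eps>0$.

By \eqref{first_order} and $D_\beta^s(w)\leq\beta(1-w)$, the minimizers for $\eps\in[0,1]$ are supported in one compact subset of $[0,1)^\SSS$. By uniqueness, they depend continuously on $\eps$. So it suffices to show $\chi_1\neq\chi_2$ when $\eps=0$. Let $q_a$ be the largest point of $\Supp(\mu_a)$. Then \eqref{first_order} gives $\xi_0^s(q_a)\geq q_a^s/(\chi_a^s)^2$. By Lemma \ref{optimality_lemma}(b) we have $0\in\CC_a$, and \eqref{second_order} at $0$ with $y=q_a$ forces equality. Thus
\[
q_a^s=(\chi_a^s)^2\xi_0^s(q_a)\qquad\text{and}\qquad\chi_a^s=D_a^s(q_a^s)=\beta_a(1-q_a^s).
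\]
Suppose $\chi_1=\chi_2=\chi$. Then $q_1$ and $q_2$ are fixed vectors of the same positive matrix. So are their linear combinations $\one$ and $\chi$. By the Perron--Frobenius theorem, $\chi$ is a multiple of $\one$. Hence $\xi_0^s(\one)=(\chi^s)^{-2}$ does not depend on $s$, a contradiction.
\end{eg}

When $\CC_1\cap\CC_2$ has more than one point, as in Example \ref{frsb_eg}, Theorem \ref{main_thm} does not say whether the points of $\ZZ\setminus\{r_0\}$ keep a positive probability as $N\to\infty$. That question concerns corrections of order $o(N)$ to the logarithm of the partition function, and we leave it open.

\subsection{Identities satisfied by free overlaps}\label{identities_sec}

\begin{defn}
A vector $r\in[-1,1]^\SSS$ is \emph{free} if $\limsup_NN^{-1}\E\log G_1\otimes G_2(R\in U)=0$ for every open set $U$ containing $r$.
\end{defn}

Call a pair of multi-indices $(\alpha,k)$ \emph{admissible} if $c_\alpha>0$, $k\leq\alpha$ and $|k|\geq2$. In the next theorem, $Q_{ab}$ is the limiting overlap between copy $a$ of one sample and copy $b$ of another, in a slight perturbation of the system constrained to have cross-overlap $r$.

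\begin{thm}\label{identities_thm}
Let $r$ be free, and fix $s_0\in\SSS$. Then $\|r\|_\infty<1$. Moreover, there exist a probability measure $\zeta$ with compact support $K\subset\R$ and continuous maps $Q_{11},Q_{22},Q_{12}=Q_{21}\colon K\to\R^\SSS$ as follows. For each $s$, the matrix $Q^s(t)=(Q^s_{ab}(t))_{a,b\in\{1,2\}}$ satisfies
\[
0\preceq Q^s(t)\preceq Q^s(t')\preceq Q^s(\infty)\coloneqq\begin{pmatrix}1&r^s\\r^s&1\end{pmatrix}\qquad\text{for $t\leq t'$ in $K$}.
\]
With $\omega_a=\beta_a(\zeta\circ Q_{aa}^{-1}-\mu_a)$, the following statements hold, as do those obtained by exchanging the indices $1$ and $2$.
\begin{enumerate}
\item $Q_{11}(t)\in\CC_1$ for every $t\in K$.
\item If $c_\alpha>0$, then $\beta_2\big(r^\alpha-\int Q_{12}^\alpha\,\dd\zeta\big)=\int v^\alpha\,\omega_1(\dd v)$.
\item Let $t\in K$, $u=Q_{11}(t)$ and $x=Q_{12}(t)$. For every admissible $(\alpha,k)$,
\begin{equation}\label{key_identity}
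\beta_2\,x^{\alpha-k}\,V_k(t)=u^{\alpha-k}\int(v-u)_+^k\,\omega_1(\dd v),
\end{equation}
where $V_k(t)=(r-x)^k-\int_{t'>t}(Q_{12}(t')-x)^k\,\zeta(\dd t')$.
\item If $Q_{11}(t)=Q_{22}(t)=-Q_{12}(t)\neq0$ for some $t\in K$, then $\xi$ is even.
\item $(r^{s_0})^p\geq\int(Q_{12}^{s_0})^p\,\dd\zeta$.
\item If $Q_{12}\equiv r$ and $\omega_1=\omega_2=0$, then $r^s=\chi_1^s\chi_2^s\xi^s(r)$ for every $s$.
\end{enumerate}
\end{thm}

The central identity is \eqref{key_identity}, in which $\alpha$ enters only through the two prefactors. We need one more fact, which says that a few truncated moments identify a measure on the contact set.

\begin{lemma}\label{moment_lemma}
Let $\nu$ be a probability measure on $\CC_\beta$, let $\omega=\beta(\nu-\mu_\beta)$, and let $u_0\in\Supp(\nu)\setminus\{0\}$. Suppose that $\int(v-u)_+^k\,\omega(\dd v)=0$ for every admissible $(\alpha,k)$ and every $u\in\Supp(\nu)$ with $u\geq u_0$. Then $\omega$ vanishes on $\{v>u_0\}$. If in addition $u_0=\min\Supp(\nu)$ and $\int v^\alpha\,\dd\omega=0$ for some $\alpha\neq0$, then $\omega=0$.
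\end{lemma}

Given these two statements, the exclusion half of the main theorem is elementary. We use twice the following observation: if $z\in\R^\SSS$ and $z^\gamma$ has the same nonzero value for all $\gamma$ of some fixed positive degree, then all coordinates of $z$ are equal.

\begin{proof}[Proof of Theorem \ref{main_thm}\textup{(a)}]
By Gaussian concentration, each point that is not free has a neighborhood whose expected $G_1\otimes G_2$ probability is exponentially small. By compactness, it suffices to show that every free $r$ lies in $\ZZ$. Apply Theorem \ref{identities_thm}, choosing $s_0$ with $r^{s_0}\neq0$ if $r\neq0$. Below, (a)--(f) refer to the parts of that theorem.

\smallskip
\noindent\emph{Case 1: $Q_{12}\equiv r$.}
Let $t_0=\min K$. If $Q_{11}(t_0)$ or $Q_{22}(t_0)$ is $0$, then $r=0$ by positive semidefiniteness. Also $\nabla\xi(0)=0$ by (a) and \eqref{first_order}, so $r=r_0$. Otherwise both vectors are positive in every coordinate. Since $V_k\equiv0$, parts (b) and (c) and Lemma \ref{moment_lemma} give $\omega_1=\omega_2=0$. In particular $Q_{aa}(t_0)=\uq_a$, so $|r^s|^2\leq\uq_1^s\uq_2^s$. Now (f) gives $r=r_0$, which lies in $\ZZ$ by Lemma \ref{two_temp_lemma}(c).

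\smallskip
In the remaining cases, let $t_*=\sup\{t\in K:Q_{12}(t)\neq r\}\in K$. We will find $t\in K$ and a sign $\iota\in\{\pm1\}$ such that
\begin{equation}\label{goal}
Q_{11}(t)=Q_{22}(t)=\iota Q_{12}(t)=\iota r.
\end{equation}
By (a) and (d), this implies $r\in\ZZ$.

\smallskip
\noindent\emph{Case 2: $Q_{12}(t_*)=r$.}
Then $K$ accumulates at $t_*$ from the left, so $\zeta((-\infty,t_*))>0$. Take $t_1<t_*$. Choose $t\in K\cap[t_1,t_*]$ and $s\in\SSS$ to maximize $M=|r^s-Q^s_{12}(t)|$, and note that $M>0$. Since $Q_{12}=r$ on $K\cap[t_*,\infty)$,
\[
V_{2e_s}(t)\geq M^2\big[\zeta((-\infty,t_*))-4\zeta((t_1,t_*))\big].
\]
This is positive when $t_1$ is close to $t_*$. For such $t_1$ we also have $x=Q_{12}(t)\neq0$, by continuity if $r\neq0$, and because $M>0$ if $r=0$. Hence $u=Q_{11}(t)>0$.

By \eqref{key_identity} with $k=2e_s$ and by \eqref{H3}, the number $(x/u)^\gamma$ is the same for all $\gamma$ of degree $p-2$ or $p'-2$. It is nonzero because $x\neq0$. So $x/u=\iota\one$ for a real $\iota\neq0$ with $\iota^{p-2}=\iota^{p'-2}$, which forces $\iota=\pm1$. The same argument applies to the second copy, and thus $Q_{11}(t)=Q_{22}(t)=\iota Q_{12}(t)$. Sending $t_1\nearrow t_*$ gives \eqref{goal} at $t_*$.

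\smallskip
\noindent\emph{Case 3: $Q_{12}(t_*)\neq r$.}
By continuity, $t_*$ has an immediate successor $t_+$ in $K\cup\{\infty\}$. Hence $m_*=\zeta((-\infty,t_*])$ is positive. Write
\[
u=Q_{11}(t_*),\qquad x=Q_{12}(t_*),\qquad u_+=Q_{11}(t_+),\qquad d_{ab}=Q_{ab}(t_+)-Q_{ab}(t_*).
\]
Then $d_{12}=r-x\neq0$ and $V_k(t_*)=m_*d_{12}^k$. Monotonicity of $Q^s$ gives
\begin{equation}\label{psd_jump}
(d^s_{12})^2\leq d^s_{11}d^s_{22}\quad\text{for all $s$}.
\end{equation}
So $d_{11}\neq0$, and then $d_{11}>0$ by Lemma \ref{contact_lemma}(c).

Since $V_k(t)=0$ for $t\geq t_+$, Lemma \ref{moment_lemma} shows that $\omega_1$ vanishes on $\{v>u_+\}$; this is trivial if $t_+=\infty$. On $\{u<v<u_+\}$ we have $\omega_1=-\beta_1\mu_1$. With $z=d_{12}/d_{11}$, the identity \eqref{key_identity} therefore becomes
\begin{equation}\label{jump_identity}
\beta_2m_*\,x^{\alpha-k}z^k=u^{\alpha-k}A_k,\qquad A_k\coloneqq\omega_1(\{u_+\})-\beta_1\int_{u<v<u_+}\Big(\frac{v-u}{d_{11}}\Big)^k\mu_1(\dd v).
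\end{equation}
The important feature is that $A_k$ is non-decreasing in each coordinate of $k$.

Pick $s$ with $z^s\neq0$, and let $k=pe_s$. Taking $\alpha=k$ gives $A_k=\beta_2m_*z^k\neq0$. Taking $\alpha=k+\gamma$ then gives $x^\gamma=u^\gamma$ for all $|\gamma|=p'-p$. The same holds for the second copy. Hence $Q_{22}(t_*)=u$, and $x=\iota u$ for some sign $\iota$.

Suppose $u\neq0$. By (d) we have $\iota^{p'}=1$. So \eqref{jump_identity} with $|\alpha|=p'$ gives $A_k=\beta_2m_*(\iota z)^k$ for $|k|\in\{2,3\}$. The inequality $A_{2e_s}\leq A_{2e_s+e_{s'}}$ now reads $\iota z^{s'}\geq1$, for every $s'$.

Suppose instead $u=0$. Then $d_{12}=r$, and $Q_{12}(t)=0$ for $t\leq t_*$. By (e), $z^k>0$ for $k=pe_{s_0}$. Take $\alpha=k$ in \eqref{jump_identity}, and then do the same with $k+\gamma$ in place of $k$. The inequality $A_k\leq A_{k+\gamma}$ gives $z^\gamma\geq1$ for all $|\gamma|=p'-p$. So the coordinates of $z$ have a common sign, which we may take as $\iota$, and again $\iota z\geq\one$.

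In both situations $\iota d_{12}\geq d_{11}$, and by symmetry $\iota d_{12}\geq d_{22}$. Together with \eqref{psd_jump}, this forces $\iota d_{12}=d_{11}=d_{22}$. Thus \eqref{goal} holds at $t_+$. Finally $t_+\neq\infty$, because $\|r\|_\infty<1$.
\end{proof}

\section{Analysis of the contact set}\label{contact_sec}
We drop the subscript $\beta$ when only one temperature is involved.

\subsection{Optimality conditions}
Since the mixed partial derivatives of $\xi$ are nonnegative on $[0,1]^\SSS$,
\begin{equation}\label{supermodular}
\xi(u\vee v)+\xi(u\wedge v)\geq\xi(u)+\xi(v),\qquad W(u\vee v)+W(u\wedge v)\leq W(u)+W(v),
\end{equation}
and the two inequalities have the same defect. For $a>0$ and $\nu\in\MM(a)$, define the potential
\[
P_\nu(q)=\sum_s\lambda^s\int_0^{q^s}\frac{q^s-w}{\Delta_\nu^s(w)^2}\,\dd w-\psi(q).
\]
When $(\psi,a,\nu)=(\beta^2\xi,\one,\mu_\beta)$, this equals $\beta^2W_\beta$. The convexity used next is studied in detail in \cite{cim}.

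\begin{lemma}\label{optimality_lemma}
Let $\psi$ satisfy \eqref{H2}.
\begin{enumerate}
\item We have $F(\psi,a)\leq B_{\psi,a}(\nu)$ for every $\nu\in\MM(a)$, monotone or not. If $a>0$, equality holds if and only if $\nu$ is supported on the minimizers of $P_\nu$.
\item Suppose $a>0$ and $\nabla\psi(0)=0$, and let $\nu$ be the monotone minimizer. Then $0$ minimizes $P_\nu$. Also, every term of $\psi$ of degree at least three vanishes at $\uq=\min\Supp(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among measures with given marginals, the monotone one maximizes the mass of every set $\{v>y\}$, and hence the integral of every monomial. This proves the inequality. The functional $B_{\psi,a}$ is convex on $\MM(a)$, and its derivative at $\nu$ in the direction $\nu'-\nu$ is $\frac12\int P_\nu\,\dd(\nu'-\nu)$. This completes (a).

For (b), write $\psi=\sum\psi_\alpha q^\alpha$. Each $\Delta^s_\nu$ is constant on $[0,\uq^s]$, so the first term of $P_\nu$ is quadratic on $[0,\uq]$. Using $\uq\cdot\nabla P_\nu(\uq)=0$, we get
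\[
0=P_\nu(0)\geq P_\nu(\uq)=\sum_\alpha\big(\tfrac12|\alpha|-1\big)\psi_\alpha\uq^\alpha\geq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{contact_lemma}]
Since $D^s(w)\leq\beta(1-w)$, we have $\eta^s(w)\to\infty$ as $w\to1$. With Lemma \ref{optimality_lemma}(a), this gives (a).

Let $q\in\CC_\beta$. If $q^s>0$, then $\partial_sW(q)=0$. If $q^s=0$, then $0\leq\partial_sW(q)=-\partial_s\xi(q)\leq0$. This proves \eqref{first_order}, and \eqref{second_order} is the second-order condition in the direction $y$.

For (c), suppose $0\leq q\leq q'$ and $q\neq q'$. By \eqref{H3}, $\xi^s(q)<\xi^s(q')$ for every $s$. If $q'\in\CC_\beta$ and $q\in\CC_\beta\cup\{0\}$, then \eqref{first_order} gives $q<q'$. By \eqref{supermodular}, the set $\CC_\beta$ is closed under $\vee$ and $\wedge$. So for any $q,q'\in\CC_\beta$, either $q\wedge q'=q$, or $q\wedge q'<q$ and then $q'<q$. This proves (c). Part (d) follows from \eqref{first_order} in one direction, and from Lemma \ref{optimality_lemma}(b) and $p'\geq3$ in the other.
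\end{proof}

\subsection{Splitting the free energy at a point}
We use the following standard consequence of net bounds for Gaussian tensors; see for instance \cite{huang-sellke-alg}. With probability tending to one,
\begin{equation}\label{regularity}
\sup_{\|x\|\leq3\sqrt N}\|\nabla^jH_N(x)\|_{\mathrm{op}}\leq CN^{1-j/2},\qquad j\in\{0,1,2\}.
\end{equation}
The suprema, divided by $N^{1-j/2}$, have bounded second moments. The same is true of each $H_\alpha$. Integrating over a ball of radius $\sqrt N/b$ around a maximizer shows that for $u\in[0,1)^\SSS$,
\begin{equation}\label{ground_state}
E_*(u)\coloneqq\lim_{N\to\infty}\frac1N\E\max_{\T_N(u)}H_N=\lim_{b\to\infty}\frac{F(b^2\xi,u)}{b}.
\end{equation}
Let $\xi_u(y)=\xi(u+y)-\xi(u)-\nabla\xi(u)\cdot y$. As in \cite{subag24,subag-tap}, define
\[
\TAP(u)=\beta E_*(u)+\mathsf h(u)+F(\beta^2\xi_u,\one-u),\qquad\mathsf h(u)=\frac12\sum_s\lambda^s\log(1-u^s).
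\]
Let $\mu^u$ be the law of $(v-u)_+$ when $v$ has law $\mu=\mu_\beta$.

\begin{prop}\label{tap_prop}
We have $\TAP(u)\leq F_\beta$, with equality if and only if $u\in\CC_\beta$. In that case, $\mu^u$ is the minimizer for $F(\beta^2\xi_u,\one-u)$.
\end{prop}

\begin{proof}
We use the zero-temperature functional, which for one species is that of \cite{chen-sen,jagannath-tobasco}. For a finite measure $\gamma$ on the box $[0,u]$ and $L\in[0,\infty)^\SSS$, let
\[
\widetilde D^s(w)=L^s+\int(u^s-w\vee v^s)\,\gamma(\dd v),\qquad\Lambda(\gamma,L)=\int(\xi(u)-\xi(v))\,\gamma(\dd v)+\nabla\xi(u)\cdot L,
\]
and let $\EE_u(\gamma,L)=\frac12\sum_s\lambda^s\int_0^{u^s}1/\widetilde D^s+\frac12\Lambda(\gamma,L)$. Since $\int_0^{u^s}(u^s-w\vee v^s)(\eta^s)''(w)\,\dd w=\eta^s(u^s)-\eta^s(v^s)$, we have
\begin{equation}\label{dual_identity}
\Lambda(\gamma,L)=\sum_s\lambda^s\int_0^{u^s}\frac{\widetilde D^s}{(D^s)^2}+\int(W(v)-W(u))\,\gamma(\dd v)-\nabla W(u)\cdot L.
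\end{equation}

Suppose $L>0$, and let $u_b=(u-L/b)_+$. In $B_{b^2\xi,u}$, take the image of $\gamma/b$ under $v\mapsto v\wedge u_b$, with all remaining mass placed at $u_b$. For this measure, $b\Delta^s-\widetilde D^s\to0$ uniformly on $[0,u_b^s]$ whenever $u^s>0$. So \eqref{ground_state} gives
\begin{equation}\label{gs_upper}
E_*(u)\leq\EE_u(\gamma,L).
\end{equation}

Now let $\gamma_u$ be $\beta$ times the law of $v\wedge u$ under $\mu$, and let $L_u^s=D^s(u^s)$. For this choice $\widetilde D^s=D^s$ on $[0,u^s]$. Also $\beta\Delta^s_{\mu^u}(w)=D^s(u^s+w)$. Adding the definitions, we find
\begin{multline}\label{splitting}
\beta\EE_u(\gamma_u,L_u)+\mathsf h(u)+B_{\beta^2\xi_u,\one-u}(\mu^u)\\
=F_\beta-\frac{\beta^2}2\int\big[\xi(v\vee u)+\xi(v\wedge u)-\xi(u)-\xi(v)\big]\,\mu(\dd v).
\end{multline}
By \eqref{supermodular} and \eqref{gs_upper}, this proves $\TAP(u)\leq F_\beta$. Note also that if $\nabla W(u)=0$, then the potential of $\mu^u$ is $\beta^2(W(u+\cdot)-W(u))$.

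Suppose equality holds. Then $(\gamma_u,L_u)$ minimizes $\EE_u$ among pairs with $L>0$. Varying $L$ and rescaling $\gamma$, we learn from \eqref{dual_identity} that
\[
\nabla W(u)=0\qquad\text{and}\qquad\int W(v\wedge u)\,\mu(\dd v)=W(u).
\]
Next, $\mu^u$ is the minimizer for a covariance with no linear term. So Lemma \ref{optimality_lemma} gives $W(v\vee u)=W(u)$ for $\mu$-almost every $v$. Finally, the integral in \eqref{splitting} vanishes, so \eqref{supermodular} is an equality $\mu$-almost everywhere. Integrating it yields $2W(u)=W(u)+\min W$. That is, $u\in\CC_\beta$.

Conversely, let $u\in\CC_\beta$. Then $v\vee u$ and $v\wedge u$ lie in $\CC_\beta$ for $v\in\Supp(\mu)$. Hence the integral in \eqref{splitting} vanishes, and $\mu^u$ is optimal by Lemma \ref{optimality_lemma}(a). By \eqref{dual_identity},
\begin{equation}\label{dual_bound}
\Lambda(\gamma,L)\geq\sum_s\lambda^s\int_0^{u^s}\frac{\widetilde D^s}{(D^s)^2}\quad\text{for all $(\gamma,L)$},\qquad\EE_u(\gamma_u,L_u)=\sum_s\lambda^s\int_0^{u^s}\frac1{D^s}.
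\end{equation}
Apply the inequality with $L=0$ and $\gamma=b\nu$, where $\nu$ minimizes $B_{b^2\xi,u}$. Since $\widetilde D^s(w)\leq b(u^s-w)$, we get
\begin{align*}
\frac{F(b^2\xi,u)}b&\geq\sum_s\frac{\lambda^s}2\int_0^{u^s}\Big(\frac1{\widetilde D^s}-\frac1{b(u^s-w)}+\frac{\widetilde D^s}{(D^s)^2}\Big)\dd w\\
&\geq\sum_s\lambda^s\int_0^{u^s}\Big(\frac1{D^s}-\frac1{2b(u^s-w)}\Big)_+\dd w.
\end{align*}
Sending $b\to\infty$ gives $E_*(u)\geq\EE_u(\gamma_u,L_u)$, and therefore $\TAP(u)=F_\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{two_temp_lemma}]
Let $\bar r=(\uq_1\uq_2)^{1/2}$. By \eqref{first_order}, $\uq_a^s=(\chi_a^s)^2\xi^s(\uq_a)$. By Cauchy--Schwarz, the increasing map $r\mapsto(\chi_1^s\chi_2^s\xi^s(r))_s$ sends $[0,\bar r]$ into itself, and so it has a fixed point there.

Suppose $r\neq\tilde r$ both solve \eqref{fixed_point}, and let $y^s=|r^s-\tilde r^s|$. Then
\[
\sum_s\frac{\lambda^s(y^s)^2}{\chi_1^s\chi_2^s}=\langle r-\tilde r,\nabla\xi(r)-\nabla\xi(\tilde r)\rangle<\langle y,\nabla^2\xi(\bar r)y\rangle.
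\]
The inequality is strict because of the monomial $(q^s)^{p'}$, for any $s$ with $y^s>0$. Put $y_1=y(\chi_1/\chi_2)^{1/2}$ and $y_2=y(\chi_2/\chi_1)^{1/2}$. By Cauchy--Schwarz, the right-hand side is at most $\prod_a\langle y_a,\nabla^2\xi(\uq_a)y_a\rangle^{1/2}$. By \eqref{second_order}, this is at most the left-hand side. This contradiction proves (a).

For (b), take $u=q$ and build $(\gamma_q,L_q)$ from $\beta_2$. Applying \eqref{dual_bound} at both temperatures gives
\[
\sum_s\lambda^s\int_0^{q^s}\frac1{D_2^s}\geq\sum_s\frac{\lambda^s}2\int_0^{q^s}\Big(\frac1{D^s_2}+\frac{D_2^s}{(D_1^s)^2}\Big)\geq\sum_s\lambda^s\int_0^{q^s}\frac1{D_1^s}.
\]
By symmetry these are equalities, so $D_1^s=D_2^s$ on $[0,q^s]$.

For (c), if $0\in\CC_1\cap\CC_2$, then $\nabla\xi(0)=0$ and $r_0=0$. Otherwise let $q>0$ be a common point. By (b), $\chi_1=\chi_2$ and $W_1=W_2$ on $[0,q]$. So $\CC_1$ and $\CC_2$ have the same least element, which is at most $\uq_1\wedge\uq_2$. By \eqref{first_order}, this element solves \eqref{fixed_point}.
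\end{proof}

\subsection{Truncated moments}

\begin{proof}[Proof of Lemma \ref{moment_lemma}]
Fix one species $s$, and write $D=D^s$, $\eta=\eta^s$ and $\ell=\beta\Delta^s_\nu$. For $w\in[0,1)$ define
\begin{align*}
g(w)&=D(w)-\ell(w)=\int(v^s-w)_+\,\omega(\dd v),\\
\Pi(w)&=\int(v^s-w)_+\big(\eta'(v^s)-\eta'(w)\big)\,\omega(\dd v).
\end{align*}
Both vanish near $1$, and we set $g(1)=\Pi(1)=0$. The function $\Pi$ has a Lipschitz derivative. Since $\eta''=D^{-2}$, almost everywhere we have
\begin{equation}\label{Pi_second}
\Pi''=-2\eta''g'-\eta'''g=\frac2D\Big(\frac\ell D\Big)'=\Big(\frac{\ell}{D^2}\Big)'+\frac{\ell'}{D^2}.
\end{equation}
Let $J=\{u^s:u\in\Supp(\nu),\,u\geq u_0\}\cup\{1\}$. We claim that
\begin{equation}\label{three_moments}
\int_w^1g(w')\,\dd w'=\int_w^1w'g(w')\,\dd w'=\Pi(w)=0\quad\text{for all $w\in J$}.
\end{equation}
The two integrals vanish by the hypothesis with $k=2e_s$ and $k=3e_s$. For $\Pi$, note that for $v\geq u$ in $\CC_\beta$, \eqref{first_order} gives
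\[
(v^s-u^s)\big(\eta'(v^s)-\eta'(u^s)\big)=(v^s-u^s)\big(\xi^s(v)-\xi^s(u)\big)=\sum_{(\alpha,k)}\frac{k_s}{\lambda^s}c_\alpha\binom\alpha ku^{\alpha-k}(v-u)^k,
\]
where the sum is over admissible pairs.

Call $(a,b)$ a \emph{gap} if it is a component of $[u_0^s,1]\setminus J$. On a gap, $\ell$ is affine with negative slope. So $g$ is concave there, and by \eqref{three_moments} it is orthogonal to all affine functions. If $g(b)\geq0$, then $g(w)(w-w_0)\geq0$ on $[a,b]$ for some $w_0$, and so $g$ vanishes on $[a,b]$. The same conclusion holds if $g(a)\geq0$. Thus on each gap, either $g\equiv0$ or $g$ is negative at both endpoints. At a non-isolated point of $J$, differentiating \eqref{three_moments} gives $g=\Pi'=0$.

Suppose that $g(a_0)\neq0$ for some $a_0\in J$. By the previous paragraph, there is then an infinite sequence of consecutive gaps $(a_j,a_{j+1})$, $j\geq0$, with $g(a_j)<0$. The points $a_j$ increase to a non-isolated point $a_\infty<1$ of $J$. By \eqref{Pi_second}, we have $\ell\Pi''=((\ell/D)^2)'$. Integrating by parts over each gap, and using $\Pi(a_j)=0$, we see that $(\ell/D)^2-\ell\Pi'$ has the same value at every $a_j$. At $a_\infty$ this value is $1$. Hence $\Pi'=\ell/D^2-1/\ell$ at each $a_j$. Integrating the last expression in \eqref{Pi_second} over $(a_0,a_1)$ and dividing by the constant $\ell'$, we obtain
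\begin{equation}\label{equal_areas}
\int_{a_0}^{a_1}D^{-2}=\int_{a_0}^{a_1}\ell^{-2}.
\end{equation}

On the other hand, $\{g\geq0\}\cap[a_0,a_1]$ is a nondegenerate interval. Let $\phi$ be the affine function that agrees with the convex function $\ell^{-3}$ at the endpoints of this interval. Then $g\,(\ell^{-3}-\phi)\leq0$ on $[a_0,a_1]$, and so $\int_{a_0}^{a_1}g\ell^{-3}\leq0$. We also have $D^{-2}\geq\ell^{-2}-2g\ell^{-3}$, with strict inequality where $g\neq0$. This contradicts \eqref{equal_areas}.

So $g=0$ on $J$, and then $g=0$ on all of $[u_0^s,1]$. Since $g''$ is the $s$th marginal of $\omega$, Lemma \ref{contact_lemma}(c) shows that $\omega$ vanishes on $\{v>u_0\}$. If $u_0=\min\Supp(\nu)$, then because $\omega$ has total mass zero,
\[
\int v^\alpha\,\dd\omega=\beta\int_{v<u_0}(u_0^\alpha-v^\alpha)\,\mu(\dd v).
\]
If this is zero, then $\mu(\{v<u_0\})=0$, and so $\omega=0$.
\end{proof}

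\section{Exponential estimates at one temperature}\label{one_temp_sec}
Say that sets $A_N$, which may depend on the disorder, are \emph{negligible} for a product $G$ of Gibbs measures if $\mathbb P(G(A_N)\leq e^{-cN})\to1$ for some $c>0$. If $\nu$ is the minimizer for $F(\psi,a)$, then using it as a trial measure gives
\begin{equation}\label{trial_bound}
F(\psi+\theta q^k,a)\leq F(\psi,a)+\frac\theta2\int(a^k-v^k)\,\nu(\dd v)
\end{equation}
for every real $\theta$ such that $\psi+\theta q^k$ has nonnegative coefficients.

\subsection{One or two samples}

\begin{lemma}\label{single_lemma}
Let $\eps>0$ be small enough. The following sets of pairs $(\sigma,\sigma')$ are negligible for $G_\beta\otimes G_{\beta'}$:
\begin{enumerate}
\item those with $\|R(\sigma,\sigma')\|_\infty>1-\eps$;
\item those with $\big|H_\alpha(\sigma)/N-\beta c_\alpha\int(1-v^\alpha)\,\dd\mu_\beta\big|>\eps$, for any fixed $\alpha$;
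\item those with $|\Gamma^s|>\eps$, where
\[
\Gamma^s=\frac\beta{N^s}\big\langle\nabla_{\sigma(s)}H_N(\sigma),\,\sigma'(s)-R^s(\sigma,\sigma')\sigma(s)\big\rangle-R^s(\sigma,\sigma').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On the event \eqref{regularity}, the Gibbs densities are at most $e^{CN}$. The volume of the set in (a) decays at an exponential rate that tends to infinity as $\eps\to0$. This proves (a).

The field $\beta H_N+\tau H_\alpha$ has covariance function $\beta^2\xi+(2\beta\tau+\tau^2)c_\alpha q^\alpha$. By \eqref{trial_bound} and Gaussian concentration,
\[
\frac1N\log\int e^{\tau H_\alpha}\,\dd G_\beta\leq\Big(\beta\tau+\frac{\tau^2}2\Big)c_\alpha\int(1-v^\alpha)\,\dd\mu_\beta+o(1)
\]
in probability. Markov's inequality, with small $\tau$ of each sign, proves (b).

For (c), fix $\sigma'$. The vector field $\sigma'(s)-R^s\sigma(s)$ is tangent to the $s$th sphere and has divergence $-(N^s-1)R^s$. Change variables along its flow for time $\tau\in[-1,1]$. On the event \eqref{regularity}, the logarithm of the Gibbs density plus the logarithm of the Jacobian changes by $\tau N^s\Gamma^s+O(\tau^2N+1)$. So $\int e^{\tau N^s\Gamma^s}\,G_\beta(\dd\sigma)\leq e^{C(\tau^2N+1)}$, uniformly in $\sigma'$. Markov's inequality again concludes.
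\end{proof}

\subsection{Many samples with a common ancestor}
Write $H_\alpha(m+y)=\sum_{k\leq\alpha}H_{\alpha,k}(m,y)$, where $H_{\alpha,k}$ is homogeneous of degree $k_s$ in $y(s)$ for each $s$. By polynomial interpolation, $H_{\alpha,k}$ obeys bounds like \eqref{regularity}. Expanding the covariance of $H_\alpha$ gives
\begin{equation}\label{taylor_cov}
\E[H_{\alpha,k}(m,y)H_N(\sigma)]=Nc_\alpha\binom\alpha kR(m,\sigma)^{\alpha-k}R(y,\sigma)^k.
\end{equation}
For $\sigma^1,\dots,\sigma^n\in\T_N$, put $\bar\sigma=n^{-1}\sum_i\sigma^i$ and
\[
Y_{\alpha,k}=\frac1{nN}\sum_{i=1}^nH_{\alpha,k}(\bar\sigma,\sigma^i-\bar\sigma).
\]
Let $A_{n,\delta}(u)$ be the set of $n$-tuples with $\|R(\sigma^i,\sigma^j)-u\|_\infty\leq\delta$ for all $i\neq j$.

\begin{prop}\label{rigidity_prop}
Fix $u\in[0,1]^\SSS$, an admissible pair $(\alpha,k)$, and $\eps>0$. There are $n_0$ and $\delta_0>0$ such that the following hold for $G_\beta^{\otimes n}$ whenever $n\geq n_0$ and $\delta\leq\delta_0$.
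\begin{enumerate}
\item If $u\notin\CC_\beta$, then $A_{n,\delta}(u)$ is negligible.
\item If $u\in\CC_\beta$, then $A_{n,\delta}(u)\cap\{|Y_{\alpha,k}-\beta y_{\alpha,k}|>\eps\}$ is negligible, where
\[
y_{\alpha,k}=c_\alpha\binom\alpha ku^{\alpha-k}\int\big[(\one-u)^k-(v-u)_+^k\big]\,\mu_\beta(\dd v).
\]
\end{enumerate}
\end{prop}

The proof is Subag's uniform concentration argument \cite{subag24,subag-tap}, with one Taylor term tilted. By Lemma \ref{single_lemma}(a), we may assume $u<\one$. Let $\rho>0$ be small, and let $n\geq\rho^{-2}$, $\delta\leq\rho^2$ and $|\tau|\leq1$. Implied constants may depend on $\xi,\lambda,\beta,u,\alpha$, but not on $\rho,n,\delta,\tau$.

For $m\in\T_N(u)$, let $\mathbb B(m)=\{y\in\T_N(\one-u):R(y,m)=0\}$. For $\sigma\in\T_N$, let $\pi_m\sigma\in\mathbb B(m)$ be obtained by projecting each block $\sigma(s)$ onto $m(s)^\perp$ and rescaling. Given a constant $C_0$, define
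\begin{align*}
\mathbb B_n(m)&=\{(y^i)\in\mathbb B(m)^n:\|R(y^i,y^j)\|_\infty\leq C_0\rho\text{ for all $i\neq j$}\},\\
T_m&=\{(\sigma^i)\in\T_N^n:\|R(\sigma^i,m)-u\|_\infty\leq C_0\rho\text{ for all $i$, and }(\pi_m\sigma^i)\in\mathbb B_n(m)\}.
\end{align*}
Fix a $\rho\sqrt N$-net $\NN$ of $\T_N(u)$ with at most $(3/\rho)^N$ points. On $A_{n,\delta}(u)$, both $R(\bar\sigma,\bar\sigma)$ and $R(\sigma^i,\bar\sigma)$ equal $u+O(\rho^2)$. So $\bar\sigma$ is within $O(\rho\sqrt N)$ of some $m\in\NN$, and then $\|\sigma^i-m-\pi_m\sigma^i\|=O(\rho\sqrt N)$. We may therefore fix $C_0$ so that
\begin{equation}\label{covering}
A_{n,\delta}(u)\subset\bigcup_{m\in\NN}T_m.
\end{equation}
Finally, let
\begin{align*}
H^m_\tau(y)&=\beta\big[H_N(m+y)-H_N(m)-\langle\nabla H_N(m),y\rangle\big]+\tau H_{\alpha,k}(m,y),\\
X_\tau(m)&=\frac1{nN}\log\int_{\mathbb B_n(m)}\exp\Big(\sum_{i=1}^nH^m_\tau(y^i)\Big)\,\dd y^1\cdots\dd y^n,
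\end{align*}
where each $\dd y^i$ is the uniform probability measure on $\mathbb B(m)$. By rotational invariance, $\bar X_\tau=\E X_\tau(m)$ does not depend on $m$.

\begin{lemma}\label{band_lemma}
With probability tending to one, for all $m\in\NN$,
\[
\frac1{nN}\log\int_{T_m}\exp\Big(\beta\sum_{i=1}^nH_N(\sigma^i)+\tau nNY_{\alpha,k}\Big)=\frac{\beta H_N(m)}N+\mathsf h(u)+\bar X_\tau+O(\sqrt\rho).
\]
\end{lemma}

\begin{proof}
Let $(\sigma^i)\in T_m$ and $y^i=\pi_m\sigma^i$. Then $\|\sigma^i-m-y^i\|=O(\rho\sqrt N)$. By near-orthogonality, the average of the $y^i$ has norm $O(\sqrt{\rho N})$, and so does $\bar\sigma-m$. By \eqref{regularity}, the exponent therefore equals
\[
n\beta H_N(m)+\sum_iH^m_\tau(y^i)+O(\sqrt\rho\,nN).
\]
Under the uniform measure, $\pi_m\sigma$ is uniform on $\mathbb B(m)$ and independent of $R(\sigma,m)$. The constraint on $R(\sigma,m)$ has probability $\exp(N(\mathsf h(u)+O(\rho)))$. This gives the claim with $X_\tau(m)$ in place of $\bar X_\tau$.

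For fixed $m$, the fields $H_{\alpha',k'}(m,\cdot)$ on $\mathbb B(m)$ are independent, with covariances $Nc_{\alpha'}\binom{\alpha'}{k'}u^{\alpha'-k'}R^{k'}$. So $H^m_\tau$ has covariance $N\psi_\tau(R)$, where
\begin{equation}\label{band_cov}
\psi_\tau(q)=\beta^2\xi_u(q)+(2\beta\tau+\tau^2)c_\alpha\binom\alpha ku^{\alpha-k}q^k.
\end{equation}
All terms of $\psi_\tau$ have degree at least two. Hence on $\mathbb B_n(m)$, the variance of $\sum_iH^m_\tau(y^i)$ is $O(Nn^2\rho^2)$. Gaussian concentration gives
\[
\mathbb P\big(|X_\tau(m)-\bar X_\tau|>\sqrt\rho\big)\leq2e^{-N/(C\rho)}.
\]
For small $\rho$, a union bound over $\NN$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigidity_prop}]
Dropping the constraint in $\mathbb B_n(m)$ and applying Theorem \ref{cs_thm}, we get $\limsup_N\bar X_\tau\leq F(\psi_\tau,\one-u)$. Also $(nN)^{-1}\log|\NN|=O(\sqrt\rho)$. So by \eqref{covering}, Lemma \ref{band_lemma} and Gaussian concentration, with probability tending to one,
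\begin{multline*}
\frac1{nN}\log\int_{A_{n,\delta}(u)}e^{\tau nNY_{\alpha,k}}\,\dd G_\beta^{\otimes n}\\
\leq\TAP(u)-F_\beta+F(\psi_\tau,\one-u)-F(\psi_0,\one-u)+O(\sqrt\rho).
\end{multline*}
Part (a) follows from Proposition \ref{tap_prop} by taking $\tau=0$ and $\rho$ small. If $u\in\CC_\beta$, then by Proposition \ref{tap_prop}, \eqref{trial_bound} and \eqref{band_cov}, the right-hand side is at most $(\beta\tau+\tau^2/2)y_{\alpha,k}+O(\sqrt\rho)$. Choose $|\tau|$ small in terms of $\eps$, and then $\rho$ small in terms of $|\tau|\eps$. Markov's inequality, with both signs of $\tau$, proves (b).
\end{proof}

\section{Proof of the overlap identities}\label{identities_proof}
Here we prove Theorem \ref{identities_thm}. A configuration is now a pair $(\sigma_1,\sigma_2)\in\T_N^2$. Replicas $l$ and $l'$ of the pair have overlaps $Q^{l,l'}_{ab}=R(\sigma_a^l,\sigma_b^{l'})$, and we let $t_{l,l'}=\sum_s\sum_aR^s(\sigma^l_a,\sigma^{l'}_a)$.

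A pair can be viewed as a configuration of vector spins in $\R^{2|\SSS|}$, whose overlap matrix is block diagonal with one $2\times2$ block per species. So we may use the following result, which combines the perturbation and synchronization theorems of \cite{panchenko-potts,panchenko-vector} with ultrametricity \cite{panchenko-ultra}; see also \cite[Ch.~2--3]{panchenko-book}. Its proof uses only that overlaps are bounded and that the self-overlap is asymptotically constant.

\begin{theirthm}[Panchenko]\label{sync_thm}
Let $\Omega_N\subset\T_N^2$ be nonempty open sets on which $R(\sigma_1,\sigma_2)\to r$ uniformly. There are centered Gaussian fields $P_{N,\upsilon}$ of variance $O(N^{4/5})$, indexed by $\upsilon\in[1,2]^{\mathbb N}$, with the following properties. Add $P_{N,\upsilon}$ to an independent centered Gaussian field of variance at most $CN$, and form the Gibbs measure on $\Omega_N$. Let $\mathrm{Err}_N$ be a convergent weighted sum of its errors in the countably many Ghirlanda--Guerra identities of \cite{panchenko-vector}. Then the average of $\mathrm{Err}_N$ over uniform $\upsilon$ tends to zero, uniformly over the choice of field.

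If $\mathrm{Err}_N\to0$ along a sequence of such models, then in any subsequential limit in law of the overlap array, $Q^{l,l'}=Q(t_{l,l'})$ for all $l\neq l'$. Here $Q$ is a deterministic Lipschitz map, and each $Q^s(t)$ is symmetric, positive semidefinite and non-decreasing in $t$. Moreover $t_{2,3}\geq t_{1,2}\wedge t_{1,3}$ almost surely. If $\zeta$ is the law of $t_{1,2}$, then the conditional law of $t_{1,n+1}$ given $(t_{l,l'})_{l,l'\leq n}$ is
\begin{equation}\label{GG}
\frac1n\zeta+\frac1n\sum_{l=2}^n\delta_{t_{1,l}}.
\end{equation}
\end{theirthm}

\subsection{The constrained system}
Let $r$ be free. Lemma \ref{single_lemma}(a) gives $\|r\|_\infty<1$. By a diagonal argument, there are a subsequence of $N$ and numbers $\eps_N\to0$ such that the sets $\Omega_N=\{\|R(\sigma_1,\sigma_2)-r\|_\infty<\eps_N\}$ satisfy
\begin{equation}\label{zero_cost}
N^{-1}\E\log G_1\otimes G_2(\Omega_N)\to0.
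\end{equation}
We work along this subsequence. Let $\alpha_0=pe_{s_0}$, and let $H'$ be an independent Gaussian field with covariance $NR^{\alpha_0}$. For $\theta\in[0,1]$, consider on $\Omega_N$ the Hamiltonian
\begin{equation}\label{perturbed}
\beta_1H_N(\sigma_1)+\beta_2H_N(\sigma_2)+\sqrt\theta\,\big(H'(\sigma_1)-H'(\sigma_2)\big)+P_{N,\upsilon}(\sigma_1,\sigma_2).
\end{equation}
Let $\langle\cdot\rangle$ be its Gibbs average and $\varphi_N(\theta,\upsilon)$ its expected free energy. The term involving $H'$ is needed only for part (e).

By \eqref{zero_cost}, $\varphi_N(0,\upsilon)\geq F_1+F_2-o(1)$. Dropping the constraint and using \eqref{trial_bound},
\[
\varphi_N(\theta,\upsilon)\leq F_1+F_2+\frac\theta2J_*+o(1),\qquad J_*\coloneqq\sum_{a=1}^2\int(1-v^{\alpha_0})\,\dd\mu_a.
\]
The errors are uniform in $\upsilon$. They are also uniform in $\theta$, because all these free energies are uniformly Lipschitz in $\theta$. Choose $\theta_N\to0$ so slowly that the errors are $o(\theta_N)$. Then the average of $2\partial_\theta\varphi_N$ over $\theta\in[0,\theta_N]$ and $\upsilon$ is at most $J_*+o(1)$.

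Let $\kappa_N\to0$ be a positive upper bound for the corresponding average of $\mathrm{Err}_N$. Choose $(\theta,\upsilon)$ at which $2\partial_\theta\varphi_N+\kappa_N^{-1/2}\mathrm{Err}_N$ is at most its average. Since $\partial_\theta\varphi_N$ is bounded, this choice satisfies
\begin{equation}\label{choice}
\theta\to0,\qquad\mathrm{Err}_N\to0,\qquad2\partial_\theta\varphi_N\leq J_*+o(1).
\end{equation}
Pass to a subsequence along which the overlap array converges. Let $\zeta$ and $Q$ be given by Theorem \ref{sync_thm}, and let $K=\Supp(\zeta)$. The Gram matrix of the two vectors $\sigma^1_a(s)-\sigma^2_a(s)$ is positive semidefinite, which gives $Q^s(t)\preceq Q^s(\infty)$ for $t\in K$.

\begin{lemma}\label{transfer_lemma}
If $A_N$ is negligible for $(G_1\otimes G_2)^{\otimes n}$, then $\E\langle\one_{A_N}\rangle\to0$.
\end{lemma}

\begin{proof}
Let $P$ be the sum of the last two terms in \eqref{perturbed}, and let $G=G_1\otimes G_2$. The field $P$ is independent of $(H_\alpha)_\alpha$ and has variance $o(N)$. We have
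\[
\langle\one_{A_N}\rangle\leq\int_{A_N}\prod_{l=1}^ne^{P(\sigma_1^l,\sigma_2^l)}\,\dd G^{\otimes n}\Big/\Big(\int_{\Omega_N}e^P\,\dd G\Big)^n.
\]
The expectation of the numerator over $P$ is at most $e^{o(N)}G^{\otimes n}(A_N)$. By Jensen's inequality and \eqref{zero_cost}, the denominator is at least $e^{-o(N)}$ in probability.
\end{proof}

Each identity will come from evaluating one Gaussian observable in two ways. The first uses Section \ref{one_temp_sec} and Lemma \ref{transfer_lemma}; the moment bounds after \eqref{regularity} justify passing to expectations. The second is Gaussian integration by parts. Let $Y$ be a function of $n$ replicas that is linear in $(H_\alpha)_\alpha$, and set $C(\sigma)=\E[YH_N(\sigma)]$, with the replicas held fixed. For bounded functions $f$ of the overlaps of these replicas,
\begin{equation}\label{ibp}
\E\langle fY\rangle=\sum_{b=1}^2\beta_b\,\E\Big\langle f\Big(\sum_{l=1}^nC(\sigma^l_b)-nC(\sigma_b^{n+1})\Big)\Big\rangle.
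\end{equation}

\subsection{Identities from one replica}
For a function $\phi$ of the overlap matrices, write $[\phi]=\phi(Q(\infty))-\int\phi(Q(t))\,\zeta(\dd t)$.

\begin{proof}[Proof of Theorem \ref{identities_thm}\textup{(b), (e), (f)}]
Apply \eqref{ibp} with $n=1$, $f=1$ and $Y=H_\alpha(\sigma_1)/N$. By Lemma \ref{single_lemma}(b),
\begin{equation}\label{root_identity}
\beta_1[Q_{11}^\alpha]+\beta_2[Q_{12}^\alpha]=\beta_1\int(1-v^\alpha)\,\dd\mu_1,
\end{equation}
which is (b). Gaussian integration by parts in \eqref{choice} gives
\[
[Q_{11}^{\alpha_0}]+[Q_{22}^{\alpha_0}]-2[Q_{12}^{\alpha_0}]\leq J_*.
\]
Inserting \eqref{root_identity} for both copies, we get $(2+\beta_2/\beta_1+\beta_1/\beta_2)[Q_{12}^{\alpha_0}]\geq0$. This is (e).

In the same way, Lemma \ref{single_lemma}(c) with $(\sigma,\sigma')=(\sigma_1,\sigma_2)$ yields
\[
\beta_1\sum_{b=1}^2\beta_b\big[\xi^s(Q_{1b})(Q^s_{2b}-r^sQ^s_{1b})\big]=r^s.
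\]
Under the hypotheses of (f), this reads
\[
\beta_1\chi_2^s\,\xi^s(r)=r^s\Big(1+\beta_1^2\int\xi^s(v)(1-v^s)\,\dd\mu_1\Big).
\]
Write $\Delta=\Delta^s_{\mu_1}$. By \eqref{first_order} and Fubini's theorem,
\[
\beta_1^2\int\xi^s(v)(1-v^s)\,\dd\mu_1=\int_0^1\frac{\Delta(w)+(1-w)\Delta'(w)}{\Delta(w)^2}\,\dd w=\frac1{\Delta(0)}-1=\frac{\beta_1}{\chi_1^s}-1.
\]
This proves (f).
\end{proof}

\subsection{Identities from many replicas}
Fix $t\in K$, and let $u=Q_{11}(t)$. Let $I=(t-\delta,t+\delta)$, with $\delta$ chosen so that the endpoints are not atoms of $\zeta$. Let $f_n$ be the indicator that $t_{l,l'}\in I$ for all distinct $l,l'\leq n$. By \eqref{GG} and a union bound, the limiting array satisfies $\E f_{n+1}\geq\zeta(I)\E f_n$. So $\E f_n>0$ for every $n$.

Since $Q$ is Lipschitz, there is a constant $C_1$ such that $f_n=1$ implies $(\sigma_1^l)_{l\leq n}\in A_{n,C_1\delta}(u)$, outside an event whose $\E\langle\cdot\rangle$ probability tends to zero.

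\begin{proof}[Proof of Theorem \ref{identities_thm}\textup{(a), (c), (d)}]
By Lemma \ref{transfer_lemma}, the set $A_{n,C_1\delta}(u)$ is not negligible for $G_1^{\otimes n}$. So (a) follows from Proposition \ref{rigidity_prop}(a).

For (c), apply \eqref{ibp} with $f=f_n$ and $Y=Y_{\alpha,k}(\sigma_1^1,\dots,\sigma^n_1)$. By \eqref{taylor_cov},
\[
C(\sigma)=c_\alpha\binom\alpha kR(\bar\sigma_1,\sigma)^{\alpha-k}\,\frac1n\sum_{i=1}^nR(\sigma_1^i-\bar\sigma_1,\sigma)^k.
\]
If the overlaps $R(\sigma_1^i,\sigma)$ agree up to $O(\delta)$ for all $i$, then $C(\sigma)=O(\delta)$. Suppose instead that one of them equals $z'$ and the others equal $z+O(\delta)$. Then, because $|k|\geq2$,
\begin{equation}\label{one_outlier}
C(\sigma)=\frac{c_\alpha}n\binom\alpha kz^{\alpha-k}(z'-z)^k+O(n^{-2}+\delta).
\end{equation}

We now evaluate the right-hand side of \eqref{ibp} for the limiting array, on the event $f_n=1$. For $\sigma=\sigma_b^l$ with $l\leq n$, the estimate \eqref{one_outlier} applies with $z=Q_{1b}(t)$ and $z'=Q_{1b}(\infty)$. For $\sigma=\sigma_b^{n+1}$, ultrametricity leaves three possibilities. The numbers $t_{l,n+1}$, $l\leq n$, are all equal; or they all lie in $I$; or exactly one of them is at least $t+\delta$ and the others lie in $I$. In the first two cases $C(\sigma)=O(\delta)$. In the third, \eqref{one_outlier} applies with $z=Q_{1b}(t)$ and $z'=Q_{1b}(t_{l,n+1})$, where $l$ is the exceptional index. By \eqref{GG}, for each $l$ the conditional law of $t_{l,n+1}$ agrees with $\zeta/n$ on $[t+\delta,\infty)$. Therefore
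\begin{equation}\label{second_evaluation}
\lim_N\frac{\E\langle f_nY\rangle}{\E\langle f_n\rangle}=c_\alpha\binom\alpha k\sum_{b=1}^2\beta_bQ_{1b}(t)^{\alpha-k}V_k^{1b}+O(n^{-1}+n\delta),
\end{equation}
where
\[
V_k^{1b}=\big(Q_{1b}(\infty)-Q_{1b}(t)\big)^k-\int_{t'>t}\big(Q_{1b}(t')-Q_{1b}(t)\big)^k\,\zeta(\dd t').
\]
By Proposition \ref{rigidity_prop}(b), the left-hand side of \eqref{second_evaluation} tends to $\beta_1y_{\alpha,k}$ as $\delta\to0$ and then $n\to\infty$. Since $V_k^{12}=V_k(t)$ and
\[
V^{11}_k=\int\big[(\one-u)^k-(v-u)_+^k\big]\,(\zeta\circ Q_{11}^{-1})(\dd v),
\]
we arrive at \eqref{key_identity}.

For (d), suppose $Q_{11}(t)=Q_{22}(t)=-Q_{12}(t)=u\neq0$, and let $c_\alpha>0$. The terms with $|k|=1$ cancel when we average over replicas, so
\[
\frac{H_\alpha(\bar\sigma_a)}N=\frac1{nN}\sum_{i=1}^nH_\alpha(\sigma_a^i)-\sum_{k\leq\alpha,\ |k|\geq2}Y_{\alpha,k}(\sigma_a^1,\dots,\sigma_a^n).
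\]
Take $n$ large and $\delta$ small. By Lemma \ref{single_lemma}(b) and Proposition \ref{rigidity_prop}(b), outside an event of vanishing probability, $f_n=1$ implies that this quantity is as close as we wish to
\[
\beta_ac_\alpha\int\Big[(v\vee u)^\alpha-v^\alpha+\sum_s\alpha_su^{\alpha-e_s}(1-v^s\vee u^s)\Big]\,\mu_a(\dd v).
\]
This number is positive for both values of $a$, since $u>0$. But $f_n=1$ also implies $\|\bar\sigma_1+\bar\sigma_2\|^2/N=O(n^{-1}+\delta)$, again outside an event of vanishing probability. If $|\alpha|$ were odd, then \eqref{regularity} would make $(H_\alpha(\bar\sigma_1)+H_\alpha(\bar\sigma_2))/N$ arbitrarily small. So $|\alpha|$ is even.
\end{proof}

\section{Proof that common contact points are free}\label{converse_sec}
We first show that without an external field, many orthogonal samples can be drawn at no cost. A statement of this kind appears in \cite{subag24,subag-tap}, and here it is a by-product of the previous section.

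\begin{lemma}\label{orthogonal_lemma}
If $\nabla\xi(0)=0$, then $N^{-1}\E\log G_\beta^{\otimes n}(A_{n,\delta}(0))\to0$ for every $n$ and every $\delta>0$.
\end{lemma}

\begin{proof}
If not, then by Gaussian concentration $A_{n,\delta}(0)$ is negligible along some subsequence. Along it, repeat Section \ref{identities_proof} with a single copy, using the Hamiltonian $\beta H_N+P_{N,\upsilon}$ on $\T_N$. We obtain a limiting overlap law $\nu$ on $\CC_\beta$. It satisfies the identities in Theorem \ref{identities_thm}(b) and (c), with their left-hand sides replaced by zero. Also $0\notin\Supp(\nu)$, since otherwise the positivity of $\E f_n$ would contradict negligibility. So Lemma \ref{moment_lemma} gives $\nu=\mu_\beta$. This is impossible, because $0\in\Supp(\mu_\beta)$ by Lemma \ref{contact_lemma}(d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_thm}\textup{(b)}]
If $\CC_1\cap\CC_2$ is empty, then the claim follows from part (a) and Gaussian concentration. If $\xi$ is even, then $G_2$ is invariant under $\sigma\mapsto-\sigma$. So we may assume that $U$ contains a point $u\in\CC_1\cap\CC_2$.

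Use the notation of Section \ref{one_temp_sec}, with $\tau=0$ and $n=\lceil\rho^{-2}\rceil$. After rescaling the radii, the model on $\mathbb B(m)$ satisfies \eqref{H1}--\eqref{H3} and has no linear term. So at temperature $a$, Lemma \ref{orthogonal_lemma} gives $\bar X_0\to F(\beta_a^2\xi_u,\one-u)$. Let $m$ maximize $H_N$ over $\NN$, so that $H_N(m)/N\geq E_*(u)-O(\rho)$ with probability tending to one. By Lemma \ref{band_lemma} and Proposition \ref{tap_prop}, with probability tending to one,
\begin{equation}\label{both_heavy}
G_a^{\otimes n}(T_m)\geq e^{-C\sqrt\rho\,nN}\quad\text{for both $a=1$ and $a=2$}.
\end{equation}

Take any two tuples $(\sigma_1^i),(\sigma_2^i)\in T_m$, and let $y_a^i=\pi_m\sigma_a^i$. The matrix $(R^s(y_1^i,y_1^{i'}))_{i,i'}$ has norm at most $1+C_0n\rho$. Hence
\[
\sum_{i=1}^nR^s(y_1^i,y_2^j)^2\leq1+C_0n\rho\quad\text{for all $j$ and $s$}.
\]
By averaging, there is a cyclic shift $j$ such that $R(y_1^i,y_2^{i+j})=O(\sqrt\rho)$ for at least half of the indices $i$. For those indices $R(\sigma_1^i,\sigma_2^{i+j})=u+O(\sqrt\rho)$, which lies in $U$ if $\rho$ is small. For a fixed shift, the $n$ pairs $(\sigma_1^i,\sigma_2^{i+j})$ are independent under $G_1^{\otimes n}\otimes G_2^{\otimes n}$. A union bound over shifts and subsets of indices, combined with \eqref{both_heavy}, gives
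\[
n2^n\,\big[G_1\otimes G_2(R\in U)\big]^{n/2}\geq e^{-2C\sqrt\rho\,nN}.
\]
So $N^{-1}\log G_1\otimes G_2(R\in U)\geq-5C\sqrt\rho$ with probability tending to one. By Gaussian concentration, the same bound holds for the lower limit of the expectation. Sending $\rho\to0$ finishes the proof.
\end{proof}

\end{document}
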